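# Globally Convergent Robust Optimization Under Objective Functional Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies robust optimization under objective functional uncertainty (ObRO), where an adversary chooses $n$ cost functions near given references and each function is evaluated at $T$ decision variables. The existing convergence theorem, stated for $T=1$, promises a "semi-global" saddle point under uniqueness assumptions. We show that these assumptions fail on every feasible set without isolated points. We then design a breakpoint generation algorithm that converges to the global optimum for all nonconstant continuous references and all compact feasible sets. It certifies accuracy $\varepsilon$ within $\lceil 8\Lambda/\varepsilon\rceil$ rounds, where $\Lambda$ is the weighted total range of the references. This order is tight for the algorithm, and the convergence is linear at a sharp minimum. In contrast, the existing algorithm needs $(\Theta(\Lambda/\varepsilon))^{nT}$ scenarios in the worst case, and no other choice of scenarios does better. We also give an exact single-level reformulation and a second-order error bound for piecewise linear (PWL) approximation of the references.

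## I. Introduction

Robust optimization (RO) protects a decision against the least favorable member of an uncertainty set [2]. Usually the members are parameter vectors. In applications such as battery aging, however, the shape of a cost curve is itself unknown.

Song, Lu, Li, Feng and Liu [1] introduced ObRO for this situation. Their function generation algorithm alternates between finding a worst-case function and optimizing against all functions found so far. Their main theorem [1, Theorem 2] asserts convergence to a semi-global saddle point, whose decision is only required to be locally optimal. It assumes unique subproblem and master solutions, Lipschitz references and finitely many fixed points, and it gives no rate.

Two lines of earlier work bear on this theorem. The first is semi-infinite programming. Function generation is a case of the Blankenship–Falk method, whose cluster points are globally optimal under compactness [3]. Mutapcic and Boyd [4] bounded its iteration count by a packing number, exponential in the dimension. Turan, Jäschke and Kannan [5] accelerated it by optimizing the choice of scenarios. The second line is preference robust optimization, where PWL utilities on a fixed grid lead to first-order error bounds [6] and, by duality, to mixed-integer linear programs (MILPs) [7].

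Global convergence alone is therefore a consequence of known results. What they leave open is how fast ObRO can be solved, and whether the exponential bound reflects a real obstacle. We make three contributions.

1) We reduce the worst-case problem to a concave program in $T$ variables and characterize the semi-global saddle points of the model in [1]. For strictly monotone references, they occur only at isolated feasible points (Theorem 1).

2) We give an algorithm with certified global gap $8\Lambda/k$ after $k$ rounds, with none of the three assumptions above and with faster rates under a growth condition (Theorem 2). We also determine the complexity of function generation, with a lower bound that applies to every finite list of scenarios (Theorem 3). The two results are exponentially far apart.

3) We express our master problem as an MILP for PWL data, eliminate the adversary exactly, and bound the error caused by interpolating the references (Theorem 4).

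Section II states the model. Section III presents the algorithms and their analysis. Section IV treats the numerical solver, Section V the battery application, and Section VI concludes.

## II. Problem formulation

For $i=1,\dots,n$, let $I_i$ be a compact interval of length $\ell_i$, and let $f_i^0\in C(I_i)$ be nonconstant. Let $S\subseteq\prod_i I_i^T$ be nonempty and compact, and let $c\in C(S)$. Fix $\theta,\delta_i,d_i>0$ and $L_i>1$. The ObRO problem is

$$
v^*=\min_{x\in S}\Phi(x),\qquad \Phi(x)=\max_{f\in\mathcal N}V(f,x),\tag{1}
$$

$$
V(f,x)=c(x)+\sum_{i=1}^n\Big[\sum_{t=1}^T f_i(x_{it})-\theta D_i(f_i)\Big],\qquad D_i(f_i)=\int_{I_i}|f_i-f_i^0|.
$$

The set $\mathcal N$ consists of all $f=(f_1,\dots,f_n)$ satisfying

$$
\|f_i-f_i^0\|_\infty\le\delta_i,\quad D_i(f_i)\le d_i,\quad |f_i(a)-f_i(b)|\le L_i|f_i^0(a)-f_i^0(b)|\ \ (a,b\in I_i).\tag{2}
$$

It is convex, and it is compact by the Arzelà–Ascoli theorem. We call its members *scenarios*. The case $T=1$, $c=0$ is the *basic model* analyzed in [1]. The battery application of [1] requires $T>1$ and $c\ne0$.

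**Definition 1.** Let $f$ be a worst case at $x\in S$, that is, $V(f,x)=\Phi(x)$. The pair $(x,f)$ is a *global solution* if $\Phi(x)=v^*$. It is a *semi-global saddle point* [1] if $x$ locally minimizes $V(f,\cdot)$ on $S$.

It is convenient to work on the range $J_i=f_i^0(I_i)$. Let $R_i$ be its length, and let $\mu_i$ be the image of Lebesgue measure under $f_i^0$. By continuity, $\mu_i$ has full support on $J_i$. The *levels* $u_{i1}(x)\le\dots\le u_{iT}(x)$ are the numbers $f_i^0(x_{it})$ in increasing order. Put

$$
\Lambda=\sum_i L_iR_i,\qquad \rho(x,y)=\sum_{i,t}L_i|u_{it}(x)-u_{it}(y)|.
$$

We drop the index $i$ when discussing one component. The last constraint in (2) says exactly that

$$
f=f^0+g\circ f^0,\quad\text{where all difference quotients of } g:J\to\mathbb R \text{ lie in } [-(L+1),\,L-1].\tag{3}
$$

Then $D(f)=\int|g|\,d\mu$. Moreover, $V(f,\cdot)-c$ and $\Phi-c$ are $1$-Lipschitz with respect to $\rho$.

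Set $\kappa(z)=L|z|+z$, which is positive for $z\neq0$. By (3),

$$
\Gamma_u(v):=g(v)-g(u)+\kappa(v-u)\ge0,\tag{4}
$$

and $\Gamma_u(v)$ does not decrease as $v$ moves away from $u$.

## III. The solution method

### A. The algorithm details

We first solve the inner problem. For levels $u_1\le\dots\le u_T$ and heights $h\in\mathbb R^T$, define an envelope of tents and its area:

$$
g_h(v)=\max\Big\{0,\ \max_t\,[h_t-\kappa(v-u_t)]\Big\},\qquad A(h)=\int_J g_h\,d\mu .
$$

This is a form of McShane's extension [13]. The function $A$ is convex and nondecreasing. Consider

$$
G=\max\Big\{\sum_t h_t-\theta A(h):\ h_t\le\delta\ \text{for all } t,\ \ A(h)\le d\Big\}.\tag{5}
$$

**Lemma 1 (Worst-case functions).**

(a) We have $\Phi(x)=c(x)+\sum_i(\sum_tu_{it}+G_i)$. The worst-case deviations $g$ are exactly the envelopes $g_h$ with $h$ optimal in (5). For such $h$, $g_h(u_t)=h_t$.

(b) Two worst-case deviations differ by a constant, which is zero unless $\theta\ell=T$.

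(c) A worst-case deviation has at most $3T$ kinks. They lie among the at most $4T$ points

$$
u_t,\quad u_t-\frac{h_t}{L-1},\quad u_t+\frac{h_t}{L+1},\quad \frac{h_t-h_{t+1}+(L+1)u_t+(L-1)u_{t+1}}{2L}.\tag{6}
$$

*Proof.* (a) In each component the adversary maximizes $\sum_tg(u_t)-\theta\int|g|\,d\mu$. If $h$ is feasible in (5), then $g_h$ is admissible and $g_h(u_t)\ge h_t$. Conversely, if $g$ is admissible and $h_t=g(u_t)$, then (4) gives $g_h\le g^+\le|g|$. So $h$ is feasible, and its value is at least that of $g$.

The two optimal values therefore agree, and both comparisons are equalities at an optimum. Since $\mu$ has full support, $\int|g|\,d\mu=\int g_h\,d\mu$ forces $g=g_h$.

(b) The average of two maximizers $g,\tilde g$ is a maximizer by concavity, so all three are envelopes. Where the average is positive, its slope is an endpoint of $[-(L+1),L-1]$, except at finitely many points. This forces $g'=\tilde g'$ there. Where the average vanishes, so do $g$ and $\tilde g$. Hence $g-\tilde g$ is a constant $b$, and equality of the values gives $b(T-\theta\ell)=0$.

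(c) Since $g_h(u_t)=h_t$, the envelope on $[u_t,u_{t+1}]$ is the maximum of zero and the two adjacent tents. Outside $[u_1,u_T]$ only the nearest tent matters. Besides the levels, there are thus at most two kinks per gap and one on each outer side. Intersecting the lines gives (6). ∎

As in [1], all optimization problems inside the algorithms are solved globally. Ties may be broken arbitrarily.

**Algorithm 1 (Function generation [1]).** For $k=0,1,\dots$, let $x^k$ minimize $\max_{0\le j\le k}V(f^j,\cdot)$ on $S$, with value $LB_k$. Let $f^{k+1}$ be a worst case at $x^k$. Write $UB_k=\min_{j<k}\Phi(x^j)$, and stop at the first index $k=K_1(\varepsilon)\ge1$ with $UB_k-LB_k\le\varepsilon$.

Our algorithm records where the worst-case functions bend. Given partitions $Z_i$ of the ranges $J_i$ into intervals, called *cells*, let $\mathcal N(Z)$ contain the scenarios whose deviations $g_i$ are nonnegative and affine on every cell. Put

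$$
\Phi_Z(x)=\max_{f\in\mathcal N(Z)}V(f,x)\le\Phi(x).
$$

**Algorithm 2 (Breakpoint generation).** Start with the one-cell partitions. For $k=0,1,\dots$:

1. *Master problem.* Let $x^k$ minimize $\Phi_Z$ on $S$, with value $LB_k$.
2. *Subproblem.* Obtain a worst case $f^{k+1}$ at $x^k$, with deviations $g_i$, from (5).
3. If $\Phi(x^k)-LB_k\le\varepsilon$, stop and set $K_2(\varepsilon)=k$.
4. For each $i$, bisect every cell on which $g_i$ is not affine. Then, $T$ times in succession, bisect a longest cell of $Z_i$.

By Lemma 1(c), a round adds at most $4T$ breakpoints per function. Section IV writes step 1 as a single minimization of size polynomial in $n$, $T$ and $k$.

### B. Convergence analysis

The following quantity limits every method that obtains its lower bound from a finite list of fixed scenarios.

**Definition 2.** The *certificate size* $M(\varepsilon)$ is the least cardinality of a set $\mathcal F\subseteq\mathcal N$ with $\min_{x\in S}\max_{f\in\mathcal F}V(f,x)\ge v^*-\varepsilon$.

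Two assumptions are used, and only where they are named.

**Assumption 1.** The model is basic, and $\theta\mu_i(\{v\})<1$ for all $i$ and $v$.

**Assumption 2.** We have $\theta\ell_i\ne T$ for all $i$. There are $x^*\in S$, $\sigma>0$ and $p\ge1$ with $\Phi(x)-v^*\ge\sigma\rho(x,x^*)^p$ on $S$.

**Remark 1.** The conditions on $\theta$ hold whenever $\theta\ell_i<1$, which is the small-penalty regime intended in [1]. The one in Assumption 1 also holds for every $\theta$ if the references are strictly monotone.

**Theorem 1 (Semi-global saddle points).** Let Assumption 1 hold.

(a) If $f$ is a worst case at $x$, then $V(f,y)=V(f,x)-\rho(x,y)$ for all $y$ near $x$. Hence $(x,f)$ is a semi-global saddle point if and only if $\rho(x,\cdot)$ vanishes near $x$ in $S$.

(b) Suppose that the worst case is unique at every $x$, and that $\max\{V(f^0,\cdot),V(f,\cdot)\}$ has a unique minimizer on $S$ for every $f\in\mathcal N$. Both are required by [1, Assumption 1]. Then $S$ has an isolated point.

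*Proof.* (a) Small positive heights are feasible in (5), and the right derivative of the objective at $0$ is $1-\theta\mu(\{u\})>0$. So $G>0$, and every optimal $h$ is positive. For $v$ near $u$ we then have $v+g_h(v)=u+h-L|v-u|$. Summing over $i$ proves the claim.

(b) Let $x(f)$ be the unique minimizer and $f(x)$ the unique worst case. Both maps are continuous, by uniqueness and compactness. Schauder's theorem on the compact convex set $\mathcal N$ gives $\bar f$ and $\bar x$ with $\bar x=x(\bar f)$ and $\bar f=f(\bar x)$.

Since $G_i>0$, we have $V(\bar f,\bar x)>V(f^0,\bar x)$. By (a), the function minimized by $\bar x$ equals $V(\bar f,\bar x)-\rho(\bar x,\cdot)$ near $\bar x$. Every nearby feasible point is thus also a minimizer, so $\bar x$ is isolated. ∎

For example, take strictly monotone references and a polytope with more than one point. Then neither the hypothesis nor the conclusion of [1, Theorem 2] holds. That local saddle points can be absent in nonconvex games is known [12], and here their absence is the usual situation. We therefore aim at global solutions, which always exist.

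**Theorem 2 (Convergence to the global optimum).** Algorithm 2 has the following properties.

(a) On every instance and for every $k\ge1$,

$$
LB_k\le v^*\le\Phi(x^k)\le LB_k+\frac{8\Lambda}{k}.
$$

Hence $K_2(\varepsilon)\le\lceil8\Lambda/\varepsilon\rceil$. If the stopping test is omitted, every cluster point of $(x^k,f^{k+1})$ is a global solution. The whole sequence converges if $\Phi$ has a unique minimizer and $\theta\ell_i\ne T$ for all $i$.

(b) Under Assumption 2, with $\chi=\max_i\frac{L_i+1}{L_i-1}$,

$$
K_2(\varepsilon)\le 8nT\sum_{j\ge0:\ 2^j\varepsilon<4nT\Lambda}\Big(1+12nT^3\chi\,\sigma^{-1/p}(2^j\varepsilon)^{1/p-1}\Big).
$$

This is $O(\log(1/\varepsilon))$ for $p=1$ and $O(\varepsilon^{-(1-1/p)})$ for $p>1$, with polynomial dependence on $n$ and $T$. The algorithm does not need to know $\sigma$ or $p$.

(c) For all $n,T$ there is an instance on which $v^*-LB_k\ge\frac{2\Lambda}{49(4k+1)}$ for all $k$. This holds for every refinement rule that adds at most $4T$ breakpoints per function per round.

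*Proof.* The gap is controlled by the lengths of the cells that contain kinks, and the possible kink positions are Lipschitz in the levels. See Appendix A. ∎

**Theorem 3 (Complexity of function generation).**

(a) On every instance, Algorithm 1 run without stopping satisfies $\Phi(x^k)-LB_k\to0$. Moreover,

$$
M(\varepsilon)-1\le K_1(\varepsilon)\le1+\big(e+2e\Lambda/\varepsilon\big)^{nT}.
$$

(b) For all $n,T$ there is an instance with $c=0$, a box $S$ and increasing Lipschitz references such that

$$
M(\varepsilon)\ge\Big(\frac{\Lambda}{49e\,\varepsilon}\Big)^{nT}\qquad\text{for all }\varepsilon>0.
$$

(c) Let Assumption 1 hold, and suppose that the levels of all minimizers of $\Phi$ are interior to the ranges $J_i$. Then $K_1(\varepsilon)\asymp M(\varepsilon)$. If also $S$ is convex of dimension $q\ge1$ and the references are bi-Lipschitz, then

$$
K_1(\varepsilon)\asymp M(\varepsilon)\asymp\int_S\frac{dx}{(\Phi(x)-v^*+\varepsilon)^q}\qquad(0<\varepsilon\le1).\tag{7}
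$$

Here $dx$ is $q$-dimensional volume, and $\asymp$ means equality up to positive factors that depend on the instance but not on $\varepsilon$.

*Proof.* The lower bounds follow because one scenario cannot be nearly worst at two distant decisions. See Appendix B. ∎

Theorems 2 and 3 separate the two algorithms. At $\varepsilon=\Lambda/400$, Algorithm 2 stops by round $3200$ on every instance, while a scenario list may need $3^{nT}$ members. In the setting of (7), if $\Phi(x)-v^*\asymp\|x-x^*\|^p$ with $p>1$ and $\theta\ell_i\neq1$, then

$$
K_1(\varepsilon)\asymp\varepsilon^{-q(1-1/p)},\qquad K_2(\varepsilon)=O(\varepsilon^{-(1-1/p)}).
$$

**Remark 2.** The convergence in Theorem 3(a) is due to [3]. Its upper bound is the packing argument of [4], applied to sorted levels.

By Theorem 1(a), the cuts of Algorithm 1 are locally the cones of the Piyavskii–Shubert method. Packing and integral bounds like (7) are known for black-box Lipschitz optimization [8]–[10], where Zhao [11] recently removed a logarithmic loss from the lower bound. Our upper bound and the passage to the integral follow [9], [10]. The black-box lower bounds do not apply to $M(\varepsilon)$, since scenarios need not be cones and may be chosen with full knowledge of the instance.

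## IV. PWL numerical solver

We now put the master problem of Algorithm 2 in single-level form. Let $z_0<\dots<z_N$ be the breakpoints of one partition. Let $\alpha(v)$ be the vector of the associated hat functions, and put $m=\int\alpha\,d\mu$. A deviation $g=y^\top\alpha$ is allowed in $\mathcal N(Z)$ exactly when

$$
0\le y_j\le\delta,\qquad m^\top y\le d,\qquad -(L+1)\le\frac{y_{j+1}-y_j}{z_{j+1}-z_j}\le L-1 .
$$

Write this nonempty polytope as $Fy\le\varphi$. Linear programming duality, used similarly in [7], turns the master problem into

$$
\begin{aligned}
\min_{x\in S,\ \pi_i\ge0}\quad& c(x)+\sum_i\Big[\sum_tf_i^0(x_{it})+\varphi_i^\top\pi_i\Big]\\
\text{s.t.}\quad& F_i^\top\pi_i=\sum_t\alpha_i\big(f_i^0(x_{it})\big)-\theta m_i,\qquad i=1,\dots,n.
\end{aligned}\tag{8}
$$

Suppose that $S$ is a polytope and that $c$ and the references are PWL. The usual binary encoding of interpolation weights then makes (8) an MILP. In round $k\ge1$ it has $O(nT^2k)$ variables beyond those describing the data. A uniform grid would suffice for the rate in Theorem 2(a), in line with the first-order bounds of [6]. The adaptive refinement is what gives Theorem 2(b).

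It remains to justify replacing a general reference by a PWL one. This changes the uncertainty set as well as the objective. We control both through an exact formula.

Let $Q_i:[0,\ell_i]\to J_i$ be the nondecreasing rearrangement of $f_i^0$. Let $\mathcal B_i$ be the set of all $(\lambda,B_1,\dots,B_T)$ such that $\lambda\ge\theta$, the $B_t=(a_t,b_t)\subseteq[0,\ell_i]$ are pairwise disjoint and possibly empty, and $\lambda|B_t|\le1$. Define

$$
\begin{aligned}
H_i=(\lambda-\theta)d_i+\sum_t\Big\{&(1-\lambda|B_t|)\big(f_i^0(x_{it})+\delta_i\big)\\
&+\lambda\int_{B_t}\big[Q_i(s)+L_i|Q_i(s)-f_i^0(x_{it})|\big]\,ds\Big\}.
\end{aligned}
$$

**Theorem 4 (Exact reformulation and PWL error).**

(a) For all $x\in S$, $\Phi(x)=c(x)+\sum_i\min_{\mathcal B_i}H_i$. Thus (1) is a single minimization with $n(2T+1)$ additional scalar variables.

(b) Let $\hat\Phi$ be the worst-case cost for references $\hat f_i^0$ with $\|\hat f_i^0-f_i^0\|_\infty\le\gamma_i$, all other data being unchanged. Then

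$$
\|\hat\Phi-\Phi\|_\infty\le E:=T\sum_i(2L_i+1)\gamma_i .
$$

An $\varepsilon$-optimal decision for $\hat\Phi$ is therefore $(\varepsilon+2E)$-optimal for $\Phi$.

*Proof.* See Appendix C. ∎

For $C^2$ references interpolated on $N$ equal segments, one can take $\gamma_i=\ell_i^2\|(f_i^0)''\|_\infty/(8N^2)$, so $E=O(N^{-2})$. This is compatible with Theorem 2(c), because the adversary's kinks remain free here.

**Remark 3.** Problem (8) and the problem in Theorem 4(a) are nonconvex in general. Our bounds concern the number and size of master problems. We do not claim polynomial running time.

## V. Application in battery charging scheduling

The test case of [1] has $n=2$ batteries and $T=24$ time slots. The network and storage limits define a polytope $S$, and the voltage deviation is a PWL cost $c$. The reference degradation curve is $f^0(P)=48.1P-117.5P^2$ on $[0,0.04]$, with $L=1.5$ and $\theta=0.1$. Hence $Q=f^0$, $R_i=1.736$ and $\Lambda=5.208$.

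Since $\theta\ell_i\ne T$, every schedule has a unique worst-case degradation curve for each battery. Theorem 2 certifies a global gap of at most $41.7/k$. Theorem 4 gives an exact model with $98$ additional variables, and shows that interpolating the reference on $N$ segments changes the worst-case cost by at most $9.1/N^2$.

These guarantees concern the continuous uncertainty set, whereas the gap reported in [1] concerns a fixed discretization. They are analytical bounds, and we have not run numerical experiments.

## VI. Conclusion

We have replaced conditional convergence to a semi-global saddle point by convergence to the global optimum at a tight rate. Lists of worst-case functions can be exponentially long. Recording their breakpoints instead gives $O(\Lambda/\varepsilon)$ rounds in every dimension, and logarithmically many at a sharp minimum. These upper bounds also cover functions shared across time slots, as battery scheduling requires.

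## Appendix A: Proof of Theorem 2

We need three lemmas.

**Lemma 2.** Let $g_i$ be worst-case deviations at $x$. Let $\eta_i$ be the largest length of a cell of $Z_i$ on which $g_i$ is not affine, with $\eta_i=0$ if there is none. Then

$$
\Phi(x)-\Phi_Z(x)\le4T\sum_iL_i\eta_i .
$$

*Proof.* Put $\gamma=(L+1)\eta$. Let $\tilde g$ interpolate the values $(g-\gamma)^+$ at the breakpoints. Each increment of these values lies between zero and the corresponding increment of $g$, so $\tilde g$ satisfies (3).

Recall that $g\ge0$. On a cell where $g$ is affine, $g-\gamma\le\tilde g\le g$ holds at the endpoints and hence throughout. On any other cell $g$ oscillates by at most $\gamma$, so $g-2\gamma\le\tilde g\le g$.

Thus $0\le\tilde g\le g$. So $\tilde g$ is allowed in $\mathcal N(Z)$, and its penalty is no larger than that of $g$. Each of the $T$ evaluations loses at most $2\gamma\le4L\eta$. ∎

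The next proof uses an exchange argument of the kind found in proximity theorems of discrete convex analysis [15].

**Lemma 3.** Suppose $\theta\ell\ne T$. Let $h,h'$ solve (5) for level vectors $u,u'$ with $\|u-u'\|_\infty\le a$. Then $\|h-h'\|_\infty\le2T^2(L+1)a$. Consequently, corresponding points in (6) differ by at most $3T^2\chi a$.

*Proof.* Primes denote objects built from $u'$. Put $\gamma=(L+1)a$, so that $|\kappa(v-u_t)-\kappa(v-u_t')|\le\gamma$.

Since $A(0)=0<d$, there is a multiplier $\lambda\ge\theta$ such that $h$ maximizes

$$
\sum_th_t-\lambda A(h)\quad\text{subject to } h_t\le\delta\ \text{for all } t,\tag{9}
$$

and $A(h)=d$ if $\lambda>\theta$. Define $\lambda'$ likewise. By symmetry, assume $\lambda'\ge\lambda$.

*Step 1: $h_t'-h_t\le2T\gamma$ for all $t$.* Suppose not. Then the numbers $0$ and $(h_t'-h_t)^+$, when sorted, have a gap larger than $2\gamma$. So there are a nonempty index set $U$ and numbers $b\ge0$, $\tau>0$ with

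$$
h_t'-h_t\ge b+2\gamma+\tau\quad(t\in U),\qquad h_t'-h_t\le b\quad(t\notin U).
$$

Define

$$
Y(v)=\max_{t\in U}[h_t-\kappa(v-u_t)]-\max\Big\{0,\max_{t\notin U}[h_t-\kappa(v-u_t)]\Big\},
$$

and define $Y'$ from $h',u'$ in the same way. On passing to the primed data, the first maximum rises by at least $b+\gamma+\tau$ and the second by at most $b+\gamma$. Thus $Y'\ge Y+\tau$, and

$$
\begin{aligned}
A(h+\tau1_U)-A(h)&=\int[(Y+\tau)^+-Y^+]\,d\mu\\
&\le\int[(Y')^+-(Y'-\tau)^+]\,d\mu\\
&=A'(h')-A'(h'-\tau1_U)\le\frac{\tau|U|}{\lambda'}\le\frac{\tau|U|}{\lambda}.
\end{aligned}
$$

The bound by $\tau|U|/\lambda'$ follows from the optimality of $h'$ in the primed version of (9). Since $h_t+\tau\le h'_t\le\delta$ on $U$, the vector $h+\tau1_U$ also maximizes (9).

Problem (9) is (5) with penalty $\lambda$ and the redundant budget $\delta\ell$. Lemma 1(a) and (b) therefore force $U=\{1,\dots,T\}$ and $\lambda\ell=T$. Then $\lambda>\theta$, so $A(h)=d>0$. But every primed tent now lies strictly above its unprimed counterpart. This gives $A'(h')>d$, a contradiction.

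*Step 2: $h_t-h_t'\le2T^2\gamma$ for all $t$.* If $\lambda'=\lambda$, apply Step 1 with the roles exchanged. Otherwise $\lambda'>\theta$, and

$$
A'(h')=d\ge A(h)\ge A'(h-\gamma\mathbf 1).
$$

Optimality gives $\zeta\in\partial A'(h')$ with $0\le\lambda'\zeta_t\le1$, and with $\lambda'\zeta_t=1$ whenever $h_t'<\delta$. The subgradient inequality yields $\sum_t\zeta_t(h_t-\gamma-h_t')\le0$.

If $h_s>h_s'$, then $h'_s<\delta$ and so $\lambda'\zeta_s=1$. By Step 1,

$$
h_s-\gamma-h_s'\le\sum_{t\ne s}\lambda'\zeta_t(h_t'+\gamma-h_t)\le(T-1)(2T+1)\gamma .
$$

Hence $h_s-h_s'\le2T^2\gamma$.

Finally, each point in (6) moves by at most $a+\|h-h'\|_\infty/(L-1)\le3T^2\chi a$. ∎

**Lemma 4.** For all $n,T$ there is an instance with $c=0$, a box $S$, increasing Lipschitz references and $\Lambda=21nT/8$ that has the following properties. Its level vectors fill a cube of side greater than $1/7$, and the $T$ level intervals of each component are disjoint. Moreover $\Phi\equiv v^*$, and

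$$
V(f,x)+V(f,y)\le2v^*-\tfrac12\rho(x,y)\qquad(f\in\mathcal N,\ x,y\in S).\tag{10}
$$

*Proof.* In every component take $I=[0,3T]$, $L=3$, $\delta=1$ and $d=2T$, and let $\theta=1/2$. With $o_t=7(t-1)/8$, define

$$
f^0(3(t-1)+z)=o_t-2^{-z}\qquad(0\le z\le3,\ 1\le t\le T).
$$

This function is continuous and increasing, with $R=7T/8$. Let $S$ be given by $x_{it}-3(t-1)\in[1,3/2]$. Each level ranges over an interval of length $2^{-1}-2^{-3/2}>1/7$.

Write $x_{it}=3(t-1)+z$, $w=2^{-z}$ and $u=f^0(x_{it})$. For $0\le s\le1$, the function $f^0+3|f^0-u|$ takes the values

$$
o_t+w(2^{1+s}-3)\ \text{ at } x_{it}-s,\qquad o_t+w(3-2^{2-s})\ \text{ at } x_{it}+s .
$$

Its mean over the window $W_{it}=[x_{it}-1,x_{it}+1]$ is therefore $o_t$. By (4), every scenario satisfies

$$
\tfrac12\int_{W_{it}}\Gamma_u\circ f^0=\tfrac12\int_{W_{it}}(f_i-f^0)+o_t-f_i(x_{it}).
$$

The windows of one component are disjoint. With $v_0=n\sum_to_t$, summation gives

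$$
v_0-V(f,x)\ge\tfrac12\sum_{i,t}\int_{W_{it}}\Gamma_{u_{it}}\circ f^0\ge0.\tag{11}
$$

The tent of height $2w\le1$ at $u$ reaches zero exactly at the levels $f^0(x_{it}\pm1)$. The envelope of these tents is admissible and makes both inequalities in (11) equalities. Hence $\Phi\equiv v_0=v^*$.

Now let $y\in S$, with levels $u_{it}'$. Since $|x_{it}-y_{it}|\le1/2$, the part of $W_{it}$ beyond $y_{it}$ has length at least $1/2$. Monotonicity of $\Gamma$ and (11) give

$$
v^*-V(f,x)\ge\tfrac14\sum_{i,t}\Gamma_{u_{it}}(u_{it}').
$$

Add the same inequality with $x$ and $y$ exchanged. Since $\Gamma_u(u')+\Gamma_{u'}(u)=2L|u-u'|$, we obtain (10). ∎

*Proof of Theorem 2.* (a) After $k$ rounds, let a longest cell of $Z_i$ have length $2^{-j}R_i$. The $kT$ bisections of longest cells were applied to distinct dyadic cells of at least this length. There are fewer than $2^{j+1}$ such cells, so $\eta_i\le2R_i/(kT)$.

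Since $LB_k=\Phi_Z(x^k)\le v^*$, Lemma 2 gives the stated inequalities. In particular, $V(f^{k+1},x^k)=\Phi(x^k)\to v^*$. The remaining assertions follow from continuity, compactness of $S\times\mathcal N$, and Lemma 1(b).

(b) In each round $k<K_2(\varepsilon)$, choose $i$ maximizing $L_i\eta_i$. Charge the round to a cell of $Z_i$ that has length $\eta_i$ and a kink in its interior. That cell is then bisected, so no cell is charged twice. We count the charged cells by length, as in the analysis of optimistic search [16].

Give the cell the weight $\omega=4nTL_i\eta_i\le4nT\Lambda$. By Lemma 2, $\omega\ge\Phi(x^k)-LB_k$. Hence $\omega>\varepsilon$ and $\rho(x^k,x^*)\le(\omega/\sigma)^{1/p}$.

By Lemma 3, the kink lies within $3T^2\chi(\omega/\sigma)^{1/p}/L_i$ of one of the at most $4T$ points (6) associated with $x^*$. An interval of length $b$ meets the interiors of at most $2+b/\eta_i$ dyadic cells of length $\eta_i$. For fixed $i$ and $\omega$, the number of charged cells is thus at most

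$$
4T\big(2+24nT^3\chi\,\sigma^{-1/p}\omega^{1/p-1}\big).
$$

For fixed $i$, the possible weights form a geometric sequence of ratio $2$ in $(\varepsilon,4nT\Lambda]$. The $(j+1)$-th smallest exceeds $2^j\varepsilon$. Since $1/p-1\le0$, summing over weights and components proves (b).

(c) Use the instance of Lemma 4. After $k$ rounds, the $t$-th level interval of component $i$ is cut into $N_{it}$ pieces, with $\sum_tN_{it}\le T(4k+1)$. Choose a longest piece in each interval. Let $y$, $y'$ and $x$ be the decisions whose levels are the left endpoints, right endpoints and midpoints of these pieces. By the Cauchy–Schwarz inequality,

$$
\rho(y,y')\ge\frac37\sum_{i,t}\frac1{N_{it}}\ge\frac{3nT}{7(4k+1)}=\frac{8\Lambda}{49(4k+1)}.
$$

Every $f\in\mathcal N(Z)$ satisfies $V(f,x)=\frac12[V(f,y)+V(f,y')]$. By (10), $LB_k\le\Phi_Z(x)\le v^*-\rho(y,y')/4$. ∎

## Appendix B: Proof of Theorem 3

(a) At termination $LB_k\ge v^*-\varepsilon$, so $M(\varepsilon)\le K_1(\varepsilon)+1$.

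For $j<k$, the function $\Phi-V(f^{j+1},\cdot)$ vanishes at $x^j$ and is $2$-Lipschitz with respect to $\rho$. Hence

$$
\Phi(x^k)-LB_k\le2\rho(x^j,x^k).\tag{12}
$$

Divide each $J_i$ into $N=\lceil2T\Lambda/\varepsilon\rceil$ equal parts, and record how many levels of a decision fall in each part. Decisions with the same record are at distance at most $T\Lambda/N\le\varepsilon/2$. By (12), the indices with $\Phi(x^k)-LB_k>\varepsilon$ have distinct records. Their number is at most

$$
\binom{T+N-1}{T}^n\le(e+2e\Lambda/\varepsilon)^{nT}.
$$

This proves convergence. Every $k\le K_1(\varepsilon)-2$ is such an index, because $\Phi(x^k)-LB_k\ge UB_{k+1}-LB_{k+1}$. This proves the upper bound.

(b) Use the instance of Lemma 4. For a certificate $\mathcal F$, the sets $\{x:V(f,x)\ge v^*-\varepsilon\}$ with $f\in\mathcal F$ cover $S$. By (10), each has $\rho$-diameter at most $4\varepsilon$. Its level vectors thus lie in an $\ell_1$-ball of radius $4\varepsilon/3$, whose volume is

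$$
\frac{(8\varepsilon/3)^{nT}}{(nT)!}\le\Big(\frac{8e\varepsilon}{3nT}\Big)^{nT}=\Big(\frac{7e\varepsilon}{\Lambda}\Big)^{nT}.
$$

These balls cover a cube of volume at least $7^{-nT}$, which proves (b).

(c) Put $r(x)=\Phi(x)-v^*+\varepsilon$. This function is $1$-Lipschitz with respect to $\rho$. Call $X\subseteq S$ *separated* if $\rho(x,y)\ge\frac13\max\{r(x),r(y)\}$ for all distinct $x,y\in X$. Let $P(\varepsilon)$ be the largest size of a separated set. It is finite because $r\ge\varepsilon$.

*Step 1: $K_1\le P$.* For $j<k<K_1$ we have $LB_k\ge V(f^{j+1},x^k)\ge\Phi(x^j)-\rho(x^j,x^k)$. Therefore

$$
\rho(x^j,x^k)\ge\Phi(x^j)-LB_k\ge\max\{\Phi(x^j)-v^*,\varepsilon\}\ge r(x^j)/2 .
$$

Also $r(x^k)\le r(x^j)+\rho(x^j,x^k)\le3\rho(x^j,x^k)$. So these $K_1$ iterates are separated.

*Step 2: a local bound for arbitrary scenarios.* The value $G_i(u)$ of (5) is continuous in $u$, and it is positive by the proof of Theorem 1. By compactness and the interiority hypothesis, there are $\beta,\tau>0$, independent of $\varepsilon$, such that for all $i$:

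- $G_i\ge2\beta$ and $2(L_i+1)\tau\le\beta$;
- $[u_i(x)-2\tau,u_i(x)+2\tau]\subseteq J_i$ whenever $\Phi(x)-v^*\le\beta$.

By full support, there is $m_0>0$ such that every interval of length $\tau$ in any $J_i$ has $\mu_i$-measure at least $m_0$.

Let $x,y\in S$ have levels $u_i,u_i'$ with $|u_i-u_i'|\le\tau$, and suppose $r(x)\le\beta$. Let $f$ satisfy $V(f,x),V(f,y)\ge v^*-\varepsilon$. We claim that

$$
\rho(x,y)\le C_1r(x),\qquad C_1=1+\frac1{\theta m_0}.\tag{13}
$$

The numbers $\Delta_i=G_i(u_i)-g_i(u_i)+\theta D_i(f_i)$ are nonnegative, and their sum is $\Phi(x)-V(f,x)\le r(x)\le\beta$. Hence $h:=g_i(u_i)\ge\beta$.

Consider the interval of length $\tau$ that starts at $u_i'$ and leads away from $u_i$. There $h-\kappa(v-u_i)\ge0$, so $|g_i|-g_h\ge\Gamma_{u_i}(u_i')$. Elsewhere $|g_i|\ge g_h$. Since $h$ is feasible in (5),

$$
\Delta_i\ge\theta\big(D_i(f_i)-A(h)\big)\ge\theta m_0\,\Gamma_{u_i}(u_i').
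$$

Summing over $i$ gives $V(f,y)-V(f,x)+\rho(x,y)\le r(x)/(\theta m_0)$. Since $V(f,x)-V(f,y)\le r(x)$, this proves (13).

*Step 3: $P=O(M)$.* Take a separated set and a smallest certificate. The points with $r>\beta$ are at least $\beta/3$ apart, so their number is bounded independently of $\varepsilon$.

Cover $\prod_iJ_i$ by a fixed finite family of cubes of side $\tau$. Assign each remaining point $x$ to a cube containing its levels and to a certificate member with $V(f,x)\ge v^*-\varepsilon$. In each resulting class, choose $x$ with the smallest $r(x)$.

By (13), the class lies in a ball of radius $C_1r(x)$, and its points are at least $r(x)/3$ apart. Since $\rho$ is a norm distance on level vectors, a volume comparison bounds the class size by $(1+6C_1)^n$. Thus $P=O(M)$. Together with $M\le K_1+1\le2P$, this gives $K_1\asymp M\asymp P$.

*Step 4: the integral.* Under the additional hypotheses, $\rho$ is equivalent to Euclidean distance. By convexity, a $\rho$-ball in $S$ of radius $a\le\Lambda+1$ has volume of order $a^q$, uniformly in its center. Note that $r\le\Lambda+1$.

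Let $X$ be a largest separated set. The balls of radius $r(x)/7$ around its points are disjoint. By maximality, each $y\in S$ has some $x\in X$ with

$$
\rho(x,y)<\tfrac13\max\{r(x),r(y)\}\le\tfrac13\big(r(x)+\rho(x,y)\big).
$$

So the balls of radius $r(x)/2$ cover $S$. On either kind of ball $r\asymp r(x)$, and the integral of $r^{-q}$ over it is of order one. Hence $\int_Sr^{-q}\asymp P$. ∎

## Appendix C: Proof of Theorem 4

(a) Fix a component and put $\kappa_t(s)=\kappa(Q(s)-u_t)$. Since $Q$ carries Lebesgue measure to $\mu$,

$$
A(h)=\int_0^\ell\max\Big\{0,\max_t[h_t-\kappa_t(s)]\Big\}\,ds .
$$

After relabeling the intervals, $H=\sum_tu_t+W$, where

$$
W=(\lambda-\theta)d+\sum_t\Big[\delta(1-\lambda|B_t|)+\lambda\int_{B_t}\kappa_t\Big].
$$

By Lemma 1, we must prove $\min W=G$. The argument is a form of semi-discrete partial transport duality, with the $B_t$ as Laguerre cells; see [14] for the quadratic cost.

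Let $h$ be feasible in (5). Then $h_t\le\delta$ and $h_t\le g_h(Q(s))+\kappa_t(s)$. Multiply the first inequality by $1-\lambda|B_t|$, integrate the second over $B_t$ with weight $\lambda$, and sum over $t$. Disjointness gives

$$
\sum_th_t\le W-(\lambda-\theta)d+\lambda A(h)\le W+\theta A(h).
$$

Hence $G\le W$.

For the converse we remove ties. For $\tau>0$, set

$$
\kappa^\tau(z)=\kappa(z)+\tau z^2,\qquad \kappa_t^\tau(s)=\kappa^\tau\big(Q(s)+\tau s-u_t-\tau t\big).
$$

Then $\gamma_\tau:=\max_t\|\kappa_t^\tau-\kappa_t\|_\infty\to0$ as $\tau\to0$. Define $A_\tau,G_\tau,W_\tau$ from these functions.

The function $\kappa^\tau$ is strictly convex, $Q(s)+\tau s$ is strictly increasing, and the numbers $u_t+\tau t$ are distinct. So the difference of any two of the functions $\kappa_t^\tau$ is strictly monotone. Each $\kappa_t^\tau$ has intervals as sublevel sets and takes each value at most twice.

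Let $B_t$ be the set on which $h_t-\kappa_t^\tau$ strictly exceeds zero and all the other terms. The $B_t$ are disjoint intervals, whose endpoints we may discard, and ties occur at only finitely many points. By dominated convergence, the convex function $A_\tau$ is differentiable, with $\partial A_\tau/\partial h_t=|B_t|$.

The perturbed problem (5) has a maximizer $h\in[0,\delta]^T$, and $h=0$ is a Slater point. The KKT conditions give $\lambda\ge\theta$ with

$$
\lambda|B_t|\le1,\qquad(1-\lambda|B_t|)(\delta-h_t)=0,\qquad(\lambda-\theta)(d-A_\tau(h))=0 .
$$

Since $A_\tau(h)=\sum_t\int_{B_t}(h_t-\kappa_t^\tau)$, we obtain

$$
G_\tau=(\lambda-\theta)d+\sum_th_t-\lambda A_\tau(h)=W_\tau .
$$

The vector $h-\gamma_\tau\mathbf 1$ is feasible in the unperturbed problem, with area at most $A_\tau(h)$. So $G_\tau\le G+T\gamma_\tau$. Also $W\le W_\tau+T\gamma_\tau$, and therefore $W\le G+2T\gamma_\tau$.

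Finally, $(\lambda-\theta)d\le W_\tau=G_\tau\le T\delta$ bounds $\lambda$. The constraints on $\lambda$ and the interval endpoints are closed. A convergent subsequence as $\tau\to0$ thus gives a feasible point with $W=G$.

(b) The set $\mathcal B_i$ does not depend on the reference. Rearrangement preserves order and commutes with adding constants, so $\|\hat Q_i-Q_i\|_\infty\le\gamma_i$. Each of the $T$ summands of $H_i$ therefore changes by at most

$$
(1-\lambda|B_t|)\gamma_i+\lambda|B_t|(2L_i+1)\gamma_i\le(2L_i+1)\gamma_i .
$$

Taking minima and summing over $i$ proves the bound. ∎
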